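# A nearly optimal Euclidean hash with d+1 keys

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every point of $\mathbb R^d$ is given at most $k$ keys, and that the points of any Euclidean unit ball must have a key in common. The approximation factor of such a hash is the largest distance between two points that share a key. By Lebesgue's covering theorem, it can be finite only if $k\ge d+1$. For exactly $d+1$ keys, the best known bounds were $O(d^{3/2})$ and $\Omega(d/\log d)$. We prove that the optimal factor is $d^{1+o(1)}$. More precisely, for each $\eta>0$ and all large $d$, there are $d+1$ partitions of $\mathbb R^d$ into sets of diameter at most $d^{1+\eta}$ such that every open unit ball lies in a single set of one of them. We also raise the lower bound to $d/(2e)$.

The main tool is a map with small Lipschitz constant whose preimages magnify the surroundings of any sufficiently thin periodic set. The upper bound is an existence theorem, and we do not give a fast algorithm for computing the keys.

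## 1 Introduction.

Neylon [14] proposed hashing a point of $\mathbb R^d$ to the $d+1$ corners of its cell in a tessellation by simplices. His hash makes no errors: at a suitable scale, two points at distance less than 1 always share a key, and two points that share a key are at distance $O(d)$. The guarantee concerns pairs. A data point must therefore be stored under all of its keys, and a query must look up all of its own.

We study the stronger guarantee in which a single key serves a whole ball. Distances are Euclidean and balls are open.

DEFINITION 1.1. *A $(k,c)$-hash is a family of subsets of $\mathbb R^d$, called buckets, such that every point lies in at most $k$ buckets, every bucket has diameter at most $c$, and every ball of radius 1 is contained in some bucket. We write $c(d,k)$ for the infimum of the possible values of $c$.*

The keys of a point are the buckets that contain it. If the data points are stored under their keys, then a $c$-approximate near neighbor query needs to inspect just one bucket. Alternatively, each data point can be stored once and a query can inspect $k$ buckets.

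The same quantity appears, up to constant factors, in the study of sparse partitions [8], consistent hashing [6] and secluded partitions [15]. Lebesgue's covering theorem says that $c(d,k)=\infty$ for $k\le d$. The first finite value, $c(d,d+1)$, is up to a constant factor the best constant in the statement that Euclidean space has Nagata dimension $d$ [12].

Two kinds of construction are known. Those based on cubes or simplices attain the minimum number of keys. For example, Chan's shifted grids [4] give $c(d,d+1)=O(d^{3/2})$, and the constructions in [7] and [6, Theorem 5.3] have the same exponent. Neither tessellation of [14] does better under Definition 1.1. Indeed, a ball around the centroid of a cell leaves every bucket once its radius exceeds $d^{-3/2}$ times the bucket diameter.

Constructions based on round cells reach $c=O(d/\log d)$, but they use $\mathrm{poly}(d)$ keys [6, 8]. In the other direction, volume arguments give $c(d,k)=\Omega(d/\log k)$ [8, 15]. These results leave open whether using the fewest possible keys costs an extra factor of about $\sqrt d$. We show that it does not.

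**1.1 Anatomy of the construction** There are three ingredients: *round walls*, *folded grids* and *magnification*.

We begin with $d$ independent partitions by random balls, as in [1]. Their walls have nearly the least possible area, but they can meet in very degenerate ways.

Shifted grids have no such defect, because each of the $d$ coordinates can spoil only one of the $d+1$ grids. Replacing a round wall by a staircase in a grid, however, multiplies its area by about $\sqrt d$. We instead pull the grids back through a map that folds space many times. This map is chosen so that the $i$th round wall, slightly corrugated, is already a grid wall except near its junctions.

The resulting partitions handle only tiny balls in the worst case. However, the places where they fail on larger balls lie close to a thin set. We pull the partitions back through a second map that magnifies the surroundings of that set. A pullback never increases the number of keys.

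**1.2 Our contributions** The main result is the following.

THEOREM 1.2. *For every $\eta>0$ and all sufficiently large $d$, there are $d+1$ partitions of $\mathbb R^d$ into sets of diameter at most $d^{1+\eta}$ such that every ball of radius 1 is contained in a set of one of the partitions.*

A short argument also removes the logarithm from the known lower bound.

THEOREM 1.3. *For every $d\geq1$, we have $c(d,d+1)\ge d/(2e)$.*

| | keys | approximation factor |
|---|---|---|
| shifted grids [4] | $d+1$ | $O(d^{3/2})$ |
| round cells [6, 8] | $\mathrm{poly}(d)$ | $O(d/\log d)$ |
| here | $d+1$ | $d^{1+o(1)}$ |
| lower bound [8, 15] | $\mathrm{poly}(d)$ | $\Omega(d/\log d)$ |
| lower bound, here | $d+1$ | $d/(2e)$ |

Table 1: Bounds for Euclidean space under Definition 1.1.

COROLLARY 1.4. *As $d\to\infty$, the following hold.*

*(i) $\mathbb R^d$ has a partition into tiles of diameter at most $d^{1+o(1)}$, colored with $d+1$ colors, such that distinct tiles of one color are at distance at least 2. In particular, every unit ball meets at most $d+1$ tiles.*

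*(ii) $c(d,k)=d^{1+o(1)}$ whenever $d+1\le k\le\exp(d^{o(1)})$.*

*(iii) Theorem 1.2 holds for every norm on $\mathbb R^d$, with diameter $d^{3/2+o(1)}$.*

*Proof.* Given a $(k,c)$-hash, assign each point to a bucket containing the unit ball around it. Each unit ball meets at most $k$ of the resulting tiles, because their buckets contain its center. Tiles that come from disjoint buckets are at distance at least 2. This gives (i).

By [15, Corollary 1.6], for any partition of $\mathbb R^d$ into sets of diameter at most $c$, some unit ball meets at least $(1+2/c)^d$ of the sets. With Theorem 1.2, this gives (ii). Part (iii) follows from John's ellipsoid theorem. □

We prove Theorem 1.2 in §2, using a magnification lemma that is proved in §3. Theorem 1.3 is proved in §4. The proofs of three probabilistic lemmas are in the appendix.

## 2 The construction

Throughout, $\ell=\lceil\log d\rceil$ and $C$ denotes absolute constants. The dimension $d$ is large in terms of the fixed parameters $\eta,\gamma,\alpha,B,R,q$. Unless another period is named, *periodic* means invariant under $8\mathbb Z^d$.

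For a continuous map $F$, put
$$\operatorname{lip}F(x)=\limsup_{x'\to x}\frac{|F(x')-F(x)|}{|x'-x|}.$$
If $\operatorname{lip}F\le K$ at every point of a convex set, then $F$ is $K$-Lipschitz there.

We write $\operatorname{tri}_a(t)=\operatorname{dist}(t,2a\mathbb Z)$. This function takes values in $[0,a]$, and it has slope $\pm1$ between consecutive multiples of $a$. An *$a$-cube* is a closed cell of the grid $a\mathbb Z^d$. By comparing volumes, a ball of radius $a\sqrt d$ meets at most $C^d$ such cubes.

**2.1 The general method** The next lemma will be used twice. It supplies a map that moves slowly whenever its value is close to a given thin set.

LEMMA 2.1 (magnification). *For all $\eta>0$ and $B\ge1$ there is $\alpha\in(0,1)$ such that the following holds for large $d$. Let $d^{-B}\le r\le d^{-1/2}$. Let $E\subset\mathbb R^d$ be a nonempty periodic set with at most $d^{\alpha d}$ points in each ball of radius $r$, and put*
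$$w(y)=\min\{1,\operatorname{dist}(y,E)/r\}+d^{-B}.$$
*Then there is a continuous map $\Phi:\mathbb R^d\to\mathbb R^d$, with $\Phi(x)-x$ periodic, such that for every $x$,*
$$|\Phi(x)-x|\le r,\qquad \operatorname{lip}\Phi(x)\le d^\eta\, w(\Phi(x)).$$

Since $w$ is $1/r$-Lipschitz, the function $\log w(\Phi(x))$ is $d^\eta/r$-Lipschitz. Consequently,
$$|\Phi(x')-\Phi(x)|\le 2d^\eta w(\Phi(x))\,|x'-x|\qquad\text{if }|x'-x|\le \tfrac12 rd^{-\eta}. \tag{2.1}$$

**2.2 Round walls with few junctions** A *site* $s$ has a center $p_s\in\mathbb R^d$, a color in $\{1,\dots,d\}$ and a time $T_s\ge0$. A tuple $J=(s_1,\dots,s_d)$ of sites is *early* if $s_i$ has color $i$ for each $i$ and $\sum_iT_{s_i}\le d\ell^2$.

Choose $a_0\in[1/(8\ell d),1/(4\ell d)]$ with $4/a_0\in\mathbb Z$. For a site $s$ of color $i$, define
$$f_s(x)=1-|x-p_s|^2,\qquad g_s(x)=f_s(x)+4\ell\operatorname{tri}_{a_0}(x_i).$$
Then $0\le g_s-f_s\le1/d$, and
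$$g_s(x)\ge-1/d\ \Longrightarrow\ |x-p_s|\le1+1/d. \tag{2.2}$$
For a collection $J$ of sites we write $f_J=(f_s)_{s\in J}$, and similarly for other functions.

LEMMA 2.2. *Fix $\gamma\in(0,1)$ and put $B=11/\gamma$. For large $d$ there is a periodic, locally finite set of sites with the following properties.*

*(a) For every $x$, some early tuple has $f_{s_i}(x)\ge1/d$ for all $i$.*

*(b) For every $x$ and every set of at most $2d$ sites with $|p_s-x|\le1+1/d$, the matrix with rows $p_s-x$ has operator norm at most $\ell$.*

*(c) If $x_0$ is the center of an $a_0$-cube, then at most $(C\ell^2)^d$ early tuples $J$ satisfy $|f_J(x_0)|\le3/\sqrt d$.*

*(d) For every $x$, fewer than $(1+\gamma)d$ sites satisfy $|g_s(x)|\le d^{-B}$.*

Random sites have these properties, as the appendix shows. Fix such a set, and order the sites of each color by time, breaking ties arbitrarily.

Part (d) limits the number of walls near a point, but only at the tiny thickness $d^{-B}$. Our first use of magnification raises this thickness to $h:=a_0/6$ at the points that matter.

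PROPERTY 2.3. *Fix $\eta,\gamma\in(0,1)$ and put $K=d^\eta$. For large $d$ there is a periodic family of continuous functions $\varphi_s$, one for each site, such that the following hold at every point $x$. Call $s$ near if $|\varphi_s(x)|\le3h$. Call $s$ exposed if no earlier site $s'$ of its color has $\varphi_{s'}(x)>3h$.*

*(i) If $\varphi_s(x)\ge-3h$, then $|x-p_s|\le2$.*

*(ii) Every color has a site with $\varphi_s(x)>3h$.*

*(iii) If every color has an exposed near site, then there are fewer than $(1+\gamma)d$ near sites.*

*(iv) If $J$ consists of near sites, at most two of each color, then $\operatorname{lip}\varphi_J(x)\le K$.*

*Proof.* Put $r=a_0\sqrt d$ and $B=11/\gamma$. For an $a_0$-cube $Q$, an early tuple $J$ and $t\le1/d$, let
$$X(Q,J,t)=\{x\in Q:\ |g_s(x)|\le t\text{ for all }s\in J\}.$$
Let $x,x'$ lie in this set. We have
$$f_s(x)-f_s(x')=\langle(p_s-x)+(p_s-x'),\,x-x'\rangle,$$
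so (2.2) and (b) give $|f_J(x)-f_J(x')|\le2\ell|x-x'|$. On $Q$, the map $g_J-f_J$ multiplies distances by exactly $4\ell$. Hence $2\ell|x-x'|\le2t\sqrt d$, and $X(Q,J,t)$ has diameter at most $t\sqrt d/2$.

If $x_0$ is the center of $Q$ and $X(Q,J,t)$ is nonempty, then expanding $f_J$ around a point of this set gives
$$|f_J(x_0)|\le 2/\sqrt d+2\ell r+\sqrt d\,r^2\le3/\sqrt d.$$
By (c), at most $(C\ell^2)^d$ tuples $J$ occur for each $Q$.

Choose, periodically, one point from each nonempty $X(Q,J,t)$ with $t$ a power of 2 in $[d^{-B-2},1/d]$. Let $E$ consist of these points and $8\mathbb Z^d$. It has $d^{o(d)}$ points in each ball of radius $r$. Rounding $t$ up to a power of 2 shows that
$$\operatorname{dist}(y,E)\le t\sqrt d\quad\text{if } y\in X(Q,J,t)\text{ and } d^{-B-2}\le t\le 1/(2d). \tag{2.3}$$

Apply Lemma 2.1 with $\eta/2$ and $B$, and define
$$\varphi_s(x)=g_s(y)/w(y),\qquad y=\Phi(x).$$
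Since $w\le2$ and $6h<1/d$, statements (i) and (ii) follow from (2.2) and (a). Moreover, (a) shows that any tuple of exposed sites, one of each color, is early.

Under the hypothesis of (iii), the point $y$ therefore lies in some $X(Q,J,t)$ with $t=3hw(y)$. By (2.3), $\operatorname{dist}(y,E)/r\le w(y)/2$. The definition of $w$ then forces $w(y)\le2d^{-B}$. Every near site thus has $|g_s(y)|\le d^{-B}$, and (d) proves (iii).

For (iv), part (b) gives $\operatorname{lip}g_J(y)\le2\ell+4\sqrt2\,\ell\le8\ell$. By the quotient rule,
$$\operatorname{lip}\varphi_J(x)\le8\ell d^{\eta/2}+3h\sqrt{2d}\;d^{\eta/2}/r\le K.\qquad\square$$

Note that by (iv), each $\varphi_s$ becomes $K$-Lipschitz when its values are clipped to $[-3h,3h]$.

**2.3 The folded grids** We first merge the walls of color $i$ into one function $\psi_i$. At a given point, let $p\le p'$ be the two smallest values of $\min\{|\varphi_s|,2h\}$ among the sites of color $i$. Put
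$$\psi_i=\pm\min\{p,\ p'-p\},$$
with the sign of the $\varphi_s$ that attains $p$. This function is continuous and periodic. It equals $\varphi_s$ wherever $|\varphi_s|\le h$ and all other sites of that color have $|\varphi_{s'}|\ge2h$.

Locally, $\psi=(\psi_1,\dots,\psi_d)$ is a continuous selection among finitely many maps. In each of them, the $i$th coordinate is a constant plus a signed sum of at most two functions $\varphi_s$ of color $i$. A map can be selected arbitrarily close to $x$ only if its sites satisfy $|\varphi_s(x)|\le2h$. Property 2.3(iv) now shows that $\psi$ is $2K$-Lipschitz.

Choose $a\in[h/(32K),h/(16K)]$ with $4/a\in\mathbb Z$. Let $\pi:\mathbb R\to\mathbb R$ equal $ja$ on each interval $[ja-a/4,\,ja+a/4]$, $j\in\mathbb Z$, and interpolate linearly in between. Apply $\pi$ to vectors coordinatewise, and define
$$\zeta(x)=\big(8K\operatorname{tri}_a(x_i)\big)_{i=1}^d,\qquad G=\psi\circ\pi,\qquad u=\zeta+G.$$
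Here $0\le\zeta_i\le h/2$. The map $\pi$ is 2-Lipschitz, $G$ is $4K$-Lipschitz, and $u$ is periodic and $12K$-Lipschitz. The purpose of $\pi$ is that a coordinate near a fold of $\zeta$ has no influence on $G$.

Put $\delta=h/d^3$. For $i=0,1,\dots,d$, *grid $i$* consists of the half-open cubes
$$\prod_{j=1}^d\ \delta\Big(n_j+\frac{i-j}{d+1},\ n_j+1+\frac{i-j}{d+1}\Big],\qquad n\in\mathbb Z^d.$$
A *piece of color $i$* is a path component of the preimage under $u$ of a cube of grid $i$. For $i\ge1$, the condition $u_i>0$ holds either everywhere or nowhere on such a piece.

LEMMA 2.4. *Every piece has diameter at most $a/8$. Every ball of radius $\rho:=\delta/(24(d+1)K)$ lies in a piece of some color.*

*Proof.* Follow a path in a piece from a point $x$, for as long as it stays in $B(x,a/8)$. Write $\Delta$ for changes from the starting values, so that $|\Delta u|\le\delta\sqrt d$. Let $I$ be the set of $j$ with $\operatorname{dist}(x_j,a\mathbb Z)\le a/8$.

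In this ball, $G$ does not depend on the coordinates in $I$, and $\zeta_j$ is affine for $j\notin I$. Therefore
$$\delta\sqrt d\ge|\Delta u_{I^c}|\ge(8K-4K)\,|\Delta x_{I^c}|.$$
With $\beta=\delta\sqrt d/(4K)$, we get $|\Delta x_{I^c}|\le\beta$ and $|\Delta G|\le\delta\sqrt d$.

For $j\in I$, it follows that $|\Delta\operatorname{tri}_a(x_j)|\le\beta$ along the path. If the $j$th coordinate does not reach its fold, it moves by at most $\beta$. If it does, it started within $\beta$ of the fold and stays within $2\beta$ of it. Hence
$$|\Delta x|\le\beta+3\beta\sqrt d\le\delta d/K<a/8.$$
So the path never leaves the ball, which proves the first claim.

For the second, fix $x$. Each coordinate $u_j(x)$ is at distance less than $\delta/(2d+2)$ from the cuts of at most one grid. Some grid is thus spared by all $d$ coordinates, and $u$ maps $B(x,\rho)$ into one of its cubes. □

We now group the pieces into partitions $\mathcal P_0,\dots,\mathcal P_d$. The parts of $\mathcal P_0$ are the pieces of color 0. For $i\ge1$, let $\sigma_i(x)$ be the earliest site $s$ of color $i$ with
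$$\varphi_s(\pi x)+\zeta_i(x)>0.$$
It exists by Property 2.3(i) and (ii). Label each piece of color $i$ by the value of $\sigma_i$ at an arbitrary one of its points. A part of $\mathcal P_i$ is the union of all pieces with a given label. By Property 2.3(i), the part labeled $s$ lies in $B(p_s,3)$. Thus all parts have diameter at most 6.

Call a ball *split* if it lies in no part of any of these partitions.

LEMMA 2.5. *If $t\le a/2$ and $B(x,t)$ is split, then $t>\rho$, and $|u_i(x)|\le12Kt$ for all but at most $\gamma d$ indices $i$.*

*Proof.* Lemma 2.4 gives $t>\rho$. It also shows that every piece meeting $B(x,t)$ lies in $N=B(x,5a/8)$. On $N$, each clipped function $\varphi_s\circ\pi$ stays within $h/10$ of its value at $x$.

Fix $i\ge1$, and let $s$ be the earliest site of color $i$ with $\varphi_s(\pi x)\ge-3h/4$. Every earlier site has $\varphi_{s'}\circ\pi+\zeta_i<0$ on $N$. If $\varphi_s(\pi x)\ge3h/4$, then $\sigma_i=s$ throughout $N$, and the ball is not split. Hence $|\varphi_s(\pi x)|\le3h/4$, and $s$ is an exposed near site at $\pi x$.

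This holds for every $i\geq 1$. By Property 2.3(iii), fewer than $\gamma d$ colors have a second near site at $\pi x$. Consider a color $i$ that has none. On $N$, its other sites satisfy $|\varphi_{s'}\circ\pi|>2h$ with constant sign, while $|\varphi_s\circ\pi|\le h$. Therefore
$$u_i=\varphi_s\circ\pi+\zeta_i\quad\text{on }N,$$
and $\sigma_i$ is determined on $N$ by whether $u_i>0$.

That condition is constant on each piece. Since $B(x,t)$ meets pieces with different labels, $u_i$ must vanish somewhere in $B(x,t)$. Thus $|u_i(x)|\le12Kt$. □

**2.4 Proof of Theorem 1.2** We may assume $\eta<1$. Let $\alpha$ be given by Lemma 2.1 for $\eta$ and $B=6$. Carry out §2.2 and §2.3 with $\gamma=\alpha/5$.

Let $Y_t$ be the set of points at which $|u_i|\le12Kt$ for all but at most $\gamma d$ indices. We cover $Y_t$, for $\rho\le t\le a$, by sets of small diameter. Fix an $a$-cube and an exceptional set $I$ of at most $\gamma d$ indices, and confine each coordinate in $I$ to an interval of length $t$. Two points of $Y_t$ that conform to these choices satisfy
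$$8K|\Delta x_{I^c}|=|\Delta\zeta_{I^c}|\le24Kt\sqrt d+4K\big(|\Delta x_{I^c}|+t\sqrt d\big).$$
They are therefore within distance $8t\sqrt d$. Since $a/\rho\le2d^4$, there are at most $2^d(3d^4)^{\gamma d}$ choices for each cube.

For each $t=2^j\rho\le a$, $j\geq0$, choose periodically one point from each nonempty set of this cover. Let $E$ consist of these points and $8\mathbb Z^d$, and put $r=a\sqrt d$. Then $E$ has at most $d^{5\gamma d}=d^{\alpha d}$ points in each ball of radius $r$. Lemma 2.5 gives
$$B(y,t)\text{ split and }t\le a/2\ \Longrightarrow\ t>\rho\text{ and }\operatorname{dist}(y,E)\le16t\sqrt d. \tag{2.4}$$

Apply Lemma 2.1 to this $E$, with $B=6$, to obtain $w$ and $\Phi$. We claim that for every $y$, the ball $B(y,t)$ with $t=a\,w(y)/100$ is not split. If $\operatorname{dist}(y,E)/r\le d^{-6}$, then $t\le ad^{-6}/50\le\rho$. Otherwise $w(y)\le2\operatorname{dist}(y,E)/r$, and so $16t\sqrt d<\operatorname{dist}(y,E)$. In both cases (2.4) proves the claim.

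Put $\varepsilon=ad^{-\eta}/200$. By (2.1), $\Phi$ maps $B(x,\varepsilon)$ into $B(y,a\,w(y)/100)$, where $y=\Phi(x)$. So every ball of radius $\varepsilon$ lies in a part of one of the $d+1$ partitions $\Phi^{-1}(\mathcal P_i)$. These parts have diameter at most $6+2r\le8$.

Finally, $\varepsilon\ge d^{-1-2\eta}/(C\ell)$. Scaling by $1/\varepsilon$ gives diameter at most $d^{1+3\eta}$, and $\eta$ was arbitrary. □

## 3 Magnifying a thin set

This section proves Lemma 2.1. Rescale so that $r=1$. The period is then $P\in[8\sqrt d,8d^B]$.

Fix an integer $R\ge3$, and put
$$q=(1+R^2)^R,\qquad m=\lfloor d/q\rfloor.$$
Write points as $x=(z,y)\in\mathbb R^m\times\mathbb R^{d-m}$. We arrange that $E$ lies locally on graphs over the $z$ coordinates, construct a magnification of the flat plane $y=0$, and transfer it to those graphs.

The aim resembles that of the thick embeddings of Gromov and Guth [9]. Here, however, every loss must be an arbitrarily small power of the dimension.

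**3.1 Putting the set on graphs**

LEMMA 3.1. *Fix $\alpha\in(0,1)$. Suppose that $E$ is $P$-periodic and has at most $d^{\alpha d}$ points in each unit ball. For large $d$ there is a $P$-periodic, $\frac12$-Lipschitz map $f:\mathbb R^d\to\mathbb R^m$ with the following property. If $H(x)=x+(f(x),0)$ and $L=d^{13q\alpha}$, then all $e,e'\in H(E)$ satisfy*
$$|e-e'|\le1\ \Longrightarrow\ |y_e-y_{e'}|\le L|z_e-z_{e'}|. \tag{3.1}$$

The proof is in the appendix. It combines random projection [11] with Beck's idea [3] of repairing the small clusters on which a first random choice fails.

Kirszbraun's theorem now provides a Lipschitz graph near each point. We need these graphs to agree where they overlap, so we use an extension formula that depends only on nearby data. Convexity is a familiar source of explicit extensions; see [2].

LEMMA 3.2. *Suppose that a locally finite, $P$-periodic set $E$ satisfies (3.1) with $L\geq1$, and put $\delta_0=1/(100L)$. There are $2L$-Lipschitz maps $G_e:\mathbb R^m\to\mathbb R^{d-m}$, $e\in E$, whose graphs form a $P$-periodic family, such that $G_e(z_e)=y_e$ and*
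$$G_e(z)=G_{e'}(z)\quad\text{whenever }(z,y)\in B(e,\delta_0)\cap B(e',\delta_0)\text{ for some }y. \tag{3.2}$$

*Proof.* First let $S$ be a finite set on which $|y_s-y_{s'}|\le|z_s-z_{s'}|$. For a probability measure $\mu$ on $S$, write $(\bar z,\bar y)$ for its mean, and $V_z,V_y$ for the mean squared distances from $\bar z,\bar y$. Then $V_y\le V_z$.

Given $z$, minimize over $\mu$ the quantity
$$\begin{aligned}Q(\mu)&=2V_z-V_y+3|\bar z-z|^2\\&=\mathbb E_\mu\big[2|z_s|^2-|y_s|^2\big]+|\bar z|^2+|\bar y|^2-6\langle z,\bar z\rangle+3|z|^2.\end{aligned}$$
This is an affine function of $\mu$ plus $|\bar z|^2+|\bar y|^2$, so all minimizers have the same mean. Define $G_S(z)=\bar y$. Adding the optimality conditions for two values of $z$ gives
$$|\Delta\bar z|^2+|\Delta\bar y|^2\le3\langle\Delta z,\Delta\bar z\rangle,$$
and hence $|\Delta\bar y|\le\frac32|\Delta z|$.

Next we show that minimizers are supported near $z$. Let $D=\min_s|z_s-z|$, and translate so that $z=0$ and $\bar y=0$. A point mass shows that $Q\le3D^2$. Since $Q\ge V_z+3|\bar z|^2$, we obtain $|\bar z|\le D$ and $\mathbb E_\mu|z_s|^2\le3D^2$.

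By first-order optimality, $2|z_s|^2-|y_s|^2+2\langle\bar z,z_s\rangle$ is constant on the support of $\mu$. It therefore equals its mean, which is $Q+|\bar z|^2\le4D^2$. Also, averaging over $s'$ gives $|y_s|\le\mathbb E_\mu|y_s-y_{s'}|\le|z_s|+\sqrt3D$. A support point with $t=|z_s|$ thus satisfies
$$2t^2-(t+\sqrt3D)^2-2Dt\le4D^2,$$
which implies $t\le7D$. In particular, $G_S(z_s)=y_s$ for $s\in S$.

For general $L$, apply this construction after multiplying the $z$ coordinates by $L$. The bound $7D$ is unaffected. Take $S_e=E\cap B(e,1/2)$ and $G_e=G_{S_e}$.

In the situation of (3.2), a support point $s$ of a minimizer for $S_e$ has $|z_s-z_e|\le8\delta_0$. Hence $|s-e|\le16L\delta_0=0.16$, and $s\in S_{e'}$. The same holds with $e$ and $e'$ exchanged. Both minimizers are therefore minimizers for $S_e\cap S_{e'}$, and their means agree. □

**3.2 Magnifying a plane** We slow down the $z$ coordinates by repeated twisting, in the spirit of Nash [13]. Each twist uses the following map, which is constructed in the appendix.

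LEMMA 3.3. *Let $m\le n\le d/R^2$ and $\kappa=d^{20/R^2}$. For large $d$ there are smooth $8\mathbb Z^n$-periodic maps $F:\mathbb R^n\to\mathbb R^{R^2n}$ and $A:\mathbb R^n\to\mathbb R^{n\times R^2n}$ with $A\cdot DF=I$. Both are bounded by $\kappa$ and are $\kappa$-Lipschitz, where matrices carry the operator norm.*

LEMMA 3.4. *For large $d$ there are a number $1\le K_0\le d^{CB/R}$ and a continuous map $\Omega=(Z,V)$ of $\mathbb R^m\times\mathbb R^{d-m}$ to itself, commuting with translations by $8\mathbb Z^m\times\{0\}$, such that*
$$|\Omega(x)-x|\le K_0,\qquad\operatorname{lip}\Omega(x)\le K_0\min\{1,\ |V(x)|+d^{-B}\}.$$

*Proof.* Put $\lambda=\lceil2\kappa d^{B/R}\rceil$, and let $\theta$ be the nearest-point projection onto the closed unit ball. A *twist* sends $(W,v)\in\mathbb R^n\times\mathbb R^{R^2n}$ to $(W',\nu)$, where
$$\nu=v-F(\lambda W),\qquad W'=W+\lambda^{-1}A(\lambda W)\,\theta(\nu).$$
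It moves points by at most $2\kappa$. The output $\nu$ is $2\lambda\kappa$-Lipschitz, and the output $W'$ is $4\kappa^2$-Lipschitz.

Where $|\nu|<1/\lambda$, the identity $A\cdot DF=I$ cancels the leading term in the differential of $W'$:
$$dW'=\lambda^{-1}A(\lambda W)\,dv+\big(DA(\lambda W)[dW]\big)\nu.$$
At these points,
$$\operatorname{lip}W'\le2\kappa/\lambda\le d^{-B/R}. \tag{3.3}$$

Split the coordinates as $(z,v_1,\dots,v_R,v_*)$, where $(z,v_1,\dots,v_j)$ has dimension $(1+R^2)^jm$. Twist with $W=(z,v_1,\dots,v_{R-1})$ and $v=v_R$. Set aside the output $\nu_R$. Split the output $W'$ in the same way, with its last block as $v$, and twist again. After $R$ twists we have a map
$$x\mapsto(Z,\nu),\qquad\nu=(\nu_1,\dots,\nu_R,v_*).$$
It moves points by at most $2R\kappa$. No $\nu_j$ enters a later twist, so the factor $\lambda$ is paid only once. The Lipschitz constant is at most
$$K_1=(R+2)\,2\lambda\kappa\,(4\kappa^2)^R\le d^{CB/R}.$$
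By (3.3), $\operatorname{lip}Z\le d^{-B}$ wherever $|\nu|<1/\lambda$.

Now let $\beta(t)$ equal $d^{-B}$ for $t\le\frac12$, equal $d^{2B(t-1)}$ for $\frac12\le t\le1$, and equal 1 for $t\ge1$. Put $V=\beta\nu$, with $\beta=\beta(\lambda|\nu|)$. Then
$$\operatorname{lip}Z\le K_1\beta,\qquad\operatorname{lip}V\le(1+2B\log d)K_1\beta,\qquad\beta\le\min\{1,\ d^{-B}+2\lambda|V|\}.$$
Also $|V-\nu|\le1$. These bounds give the lemma. The map commutes with the stated translations because $\lambda$ is an integer. □

**3.3 Proof of Lemma 2.1** The map $H$ of Lemma 3.1 is a bijection that multiplies distances by factors between $1/2$ and $3/2$. If $\Phi$ is a magnification for $H(E)$, then $H^{-1}\Phi H$ is one for $E$. Its displacement is at most doubled, and its Lipschitz estimate loses a factor of at most 5. We may therefore assume that $E$ satisfies (3.1).

Take $G_e$ and $\delta_0$ from Lemma 3.2, and put $\Theta_e(z,y)=(z,y-G_e(z))$. This map and its inverse are $3L$-Lipschitz. Choose
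$$\sigma\in\Big[\frac{\delta_0}{120LK_0},\frac{\delta_0}{60LK_0}\Big]\quad\text{with }P/(8\sigma)\in\mathbb Z.$$
Let $\Omega_\sigma(x)=\sigma\Omega(x/\sigma)$, and define
$$\Phi_0=\Theta_e^{-1}\circ\Omega_\sigma\circ\Theta_e\quad\text{on }B(e,\delta_0/2).$$
This moves points by at most $\delta_0/20$.

The definitions agree on overlaps. Indeed, if $x=(z,y)$ and $(Z,V)=\Omega_\sigma(\Theta_ex)$, then $G_e$ is evaluated only at $z$ and $Z$, and (3.2) applies to both $(z,y)$ and $(Z,y)$. By Lemma 3.4,
$$\operatorname{lip}\Phi_0(x)\le9L^2K_0\min\{1,\ |V|/\sigma+d^{-B}\}. \tag{3.4}$$

Let $\chi:\mathbb R^d\to[0,1]$ be a $P$-periodic, $12/\delta_0$-Lipschitz function that equals 1 within distance $\delta_0/4$ of $E$ and vanishes beyond distance $\delta_0/3$. Set
$$\Phi(x)=x+\chi(x)\big(\Phi_0(x)-x\big).$$
Then $\Phi(x)-x$ is $P$-periodic and has norm at most $\delta_0/20$.

If $\operatorname{dist}(x,E)\ge\delta_0/4$, then $w(\Phi(x))\ge\delta_0/5$ and $\operatorname{lip}\Phi(x)\le CL^2K_0$.

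Otherwise $\Phi=\Phi_0$ near $x$. Let $e'$ be a point of $E$ nearest to $\Phi(x)$. By (3.2), $V$ is the second component of $\Theta_{e'}\Phi(x)$, while the second component of $\Theta_{e'}e'$ is zero. Hence
$$|V|\le3L\operatorname{dist}(\Phi(x),E).$$

Using (3.4) in the second case, we find in both cases that
$$\operatorname{lip}\Phi(x)\le CL^5K_0^2\,w(\Phi(x))\le d^{C(q\alpha+B/R)}\,w(\Phi(x)).$$
Choose $R$ large, and then $\alpha$ small, so that this exponent is at most $\eta/2$. This completes the proof. □

## 4 The lower bound

We map space through the nerve of the cover and bound the Jacobian. The method is related to the rectangular nerves of Guth [10].

*Proof of Theorem 1.3.* Consider a $(d+1,c)$-hash. For each nonempty bucket $U$, choose $p_U\in U$ and put
$$a_U(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus U)\}.$$
These functions are 1-Lipschitz. At each point, at most $d+1$ of them are positive, and at least one equals 1. Only countably many are not identically zero, since each such bucket contains a rational point. Define
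$$\Psi(x)=\int_0^1\operatorname{mean}\{p_U:a_U(x)>t\}\,dt.$$
Then $|\Psi(x)-x|\le c$. The integrands for $x$ and $x'$ differ on a set of measure at most $2(d+1)|x-x'|$, so $\Psi$ is Lipschitz.

List the buckets with $a_U(x)>0$ as $U_0,\dots,U_n$, in decreasing order of $a_U(x)$, with a fixed rule for ties. Let $m_j$ be the mean of $p_{U_0},\dots,p_{U_j}$. Then
$$\Psi(x)=m_0+\sum_{j=1}^na_{U_j}(x)\,(m_j-m_{j-1}),\qquad|m_j-m_{j-1}|\le\frac{2c}{j+1}.$$
There are countably many possible lists. So for almost every $x$,
$$D\Psi(x)=\sum_{j=1}^n(m_j-m_{j-1})\,\nabla a_{U_j}(x)^{\mathsf T}.$$
Since $n\le d$, Hadamard's inequality gives $|\det D\Psi|\le(2c)^d/(d+1)!$ almost everywhere.

By Brouwer's theorem, $\Psi(B(0,N+c))$ contains $B(0,N)$. Comparing volumes and letting $N\to\infty$ yields $(2c)^d\ge(d+1)!\ge(d/e)^d$. □

## 5 Future work

Our proof establishes the exponent, and it needs $d$ to be very large in terms of $\eta$. We do not know whether $c(d,d+1)=O(d)$, which would match Theorem 1.3 up to a constant.

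The construction also uses exponentially large random objects. Can any factor $d^{3/2-\epsilon}$, with $\epsilon>0$ fixed, be attained by $d+1$ keys that are computable in polynomial time?

Finally, the operator norm estimates and the extension formula are Euclidean. For general norms, our results place the optimal factor between $d^{1-o(1)}$ and $d^{3/2+o(1)}$, and the correct exponent remains to be found.

## A Appendix

Constants in $O(\cdot)$ may depend on the fixed parameters.

**Proof of Lemma 2.2.** For each color, take an independent Poisson process of pairs (center, time) on $(\mathbb R^d/8\mathbb Z^d)\times[0,d\ell^2]$, with intensity $1/\operatorname{vol}B(0,1)$. Lift it periodically. Fix a $1/d$-net of the torus with $d^{O(d)}$ points. We show that each property holds with probability $1-o(1)$.

(a) At a net point, consider the first time at which a center of a given color falls within distance $1-2/d$. Without the time limit, this is exponential with rate at least $1/10$. The sum of these $d$ independent times exceeds $d\ell^2$ with probability at most $2^de^{-d\ell^2/20}$. Take a union bound over the net. Every $x$ then has an early tuple with $|x-p_{s_i}|\le1-1/d$, and so $f_{s_i}(x)\ge1/d$.

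(b) The number of sites within $1+2/d$ of a net point $x'$ is Poisson with mean at most $8d^2\ell^2$. It exceeds $d^3$ with probability at most $e^{-d^3}$.

Given the distances of these sites from $x'$, their directions are independent and uniform. A matrix with at most $2d$ independent uniform unit rows has operator norm above $\ell/2$ with probability at most $e^{-d\ell^2/C}$ [16, Theorem 4.6.1]. Take a union bound over the $d^{O(d)}$ choices of net point and subset. Restoring the row lengths multiplies the norm by at most $1+2/d$. Replacing $x'$ by $x$ adds at most $\sqrt{2d}/d$.

(c) Let $S_i$ be the sum of
$$\exp\big(-d^2f_s(x_0)^2-T_s/\ell^2\big)$$
over the sites of color $i$ within distance 2 of $x_0$. Put $S=\sum_iS_i$. Substituting $v=d\,f_s(x_0)$ gives
$$\mathbb ES_i\le\ell^2\int_{\mathbb R} e^{|v|/2-v^2}\,dv\le C\ell^2.$$
All summands lie in $[0,1]$, so $\mathbb Ee^S\le e^{2\mathbb ES}$. Thus $S\le Cd\ell^2$ except with probability $e^{-d\ell^2}$, and this holds simultaneously for all $d^{O(d)}$ centers modulo the period.

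Each tuple counted in (c) contributes at least $e^{-10d}$ to $\prod_iS_i$. Since $\prod_iS_i\le(S/d)^d$, the bound follows.

(d) Put $t=d^{-B}$, and take a $t/d$-net of the torus with at most $(d^2/t)^d$ points. If $|g_s(x)|\le t$, then $|g_s|\le2t$ at the nearest net point. At a fixed point, the number of sites with $|g_s|\le2t$ is Poisson with mean at most $Cd^3\ell^2t\le d^4t$. The failure probability is therefore at most
$$(d^2/t)^d(d^4t)^{(1+\gamma)d}\le d^{10d}t^{\gamma d}=d^{-d}.\qquad\square$$

**A periodic Gaussian map.** The remaining two proofs use the same random map. Let $n\le d$, $d/(2q)\le b\le d$ and $8\le P\le8d^B$. Put $\omega=2\pi/P$ and
$$k(x)=\exp\Big(\omega^{-2}\sum_{j=1}^n(\cos\omega x_j-1)\Big).$$
Direct calculation gives
$$k(x)\le e^{-|x|^2/5}\ \text{ for }|x|\le P/2,\qquad\|D^2k(x)\|\le(1+|x|^2)\,k(x). \tag{A.1}$$

The function $k$ is the characteristic function of a random vector $\xi$. Its coordinates are independent, and each is $\omega$ times a difference of two independent Poisson variables of mean $1/(2\omega^2)$. Hence $k$ is the covariance of a smooth, centered, $P$-periodic Gaussian field. Let $F:\mathbb R^n\to\mathbb R^b$ consist of $b$ independent copies, divided by $\sqrt b$.

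For a unit vector $v$, we have $\mathbb E\langle\xi,v\rangle^2=1$ and $\mathbb Ee^{\pm\langle\xi,v\rangle}\le e$. Thus $DF(x)v$ has distribution $N(0,I_b/b)$. Moreover, each coordinate of each derivative of $F$ of order at most 3, taken in unit directions, has variance at most $C/b$.

For $j\le2$, consider the Gaussian process $\langle v_0,D^jF(x)[v_1,\dots,v_j]\rangle$, indexed by $x$ in the torus and by unit vectors $v_0,\dots,v_j$. Its standard deviations are at most $C/\sqrt b$. Those of its increments are at most $C/\sqrt b$ times the distance between the indices. The index set has $\epsilon$-nets of size $(d/\epsilon)^{O(d)}$.

Dudley's entropy bound [5] now gives an expected supremum of $O(\sqrt{d\log d/b})=O(\sqrt\ell)$. By Markov's inequality, with probability $1-o(1)$,
$$|F|,\ \|DF\|,\ \|D^2F\|\le\ell\quad\text{everywhere.} \tag{A.2}$$

We also use the elementary fact that an $N(0,I_b/b)$ vector lies in any given ball of radius $\tau$ with probability at most $(C\tau)^b$.

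**Proof of Lemma 3.1.** Take the map $F$ above with $n=d$ and $b=m$. Put $f_1=F/(4\ell)$ and $\tau=d^{-6q\alpha}$, so that $\tau^m\le d^{-5\alpha d}$. For $e,e'\in E$ with $0<|e-e'|\le2$, define the *ratio* of the pair under a map $f$ as
$$\frac{|z_e-z_{e'}+f(e)-f(e')|}{|e-e'|}.$$
Call the pair, and its endpoints, *bad* if its ratio under $f_1$ is at most $\tau$. Join two bad points when their distance is at most 10, and call the connected components *clusters*.

We first show that, with probability $1-o(1)$, every cluster has diameter at most $3\ell^2$. A larger cluster contains a point $e_0$ and bad points $e_1,\dots,e_\ell$ with
$$2\ell j\le|e_j-e_0|\le2\ell j+10.$$
These points are at mutual distances between $\ell$ and $6\ell^2$, which is much less than $P$. Choose a bad pair $(e_j,e_j')$ for each $j$. Modulo the period, the number of possible configurations is at most
$$d^{O(d)}\big((C\ell^2)^d\,d^{2\alpha d}\big)^\ell. \tag{A.3}$$

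Fix one configuration. For one scalar field, consider its $\ell$ increments over these pairs, each divided by $|e_j-e'_j|$. By (A.1), their variances are at least $1/4$, and their covariances have absolute value at most $C\ell^4e^{-(\ell-4)^2/5}=o(1/\ell)$. Their covariance matrix is therefore at least $I/5$.

The $m$ scalar fields are independent. Bounding the joint density shows that all $\ell$ pairs are bad with probability at most $(C\ell\tau)^{m\ell}$. Multiplied by (A.3), this tends to zero. Fix $f_1$ so that (A.2) holds and all clusters have diameter at most $3\ell^2$.

Now we repair each cluster $\mathcal C$. Choose $e_{\mathcal C}\in\mathcal C$. Let $\chi_{\mathcal C}$ be a 1-Lipschitz cutoff that equals 1 within distance 2 of $\mathcal C$ and vanishes beyond distance 3. Add to $f_1$ the map
$$x\mapsto\tau\ell^{-4}\,\chi_{\mathcal C}(x)\,\Xi(x-e_{\mathcal C}),$$
where $\Xi$ is an $m\times d$ matrix with independent $N(0,1/m)$ entries. With probability $1-o(1)$ we have $\|\Xi\|\le\ell$, and then the added map is $\tau/2$-Lipschitz.

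A given bad pair in $\mathcal C$ has new ratio at most $\tau^2\ell^{-4}$ with probability at most $(C\tau)^m$. There are at most $(C\ell^2)^dd^{2\alpha d}$ such pairs. So one choice of $\Xi$ satisfies the norm bound and repairs them all.

Make these choices periodically. The added maps have disjoint supports, so their sum is $\tau/2$-Lipschitz. Pairs that were not bad retain a ratio of at least $\tau/2$. The resulting map $f$ is $\frac12$-Lipschitz, and every pair has ratio at least $\tau^2\ell^{-4}\ge1/L$.

Finally, points of $H(E)$ within distance 1 come from points of $E$ within distance 2, and $H$ does not change the $y$ coordinates. This proves (3.1). □

**Proof of Lemma 3.3.** Take the Gaussian map $F$ with $P=8$ and $b=R^2n$, and put $\tau=d^{-4/R^2}$. The pairs $(x,v)$, with $x$ in the torus and $|v|=1$, have a $\tau/(2\ell)$-net of size at most $(d/\tau)^{2n}$. The probability that $|DF(x)v|\le2\tau$ somewhere on this net is at most
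$$(d/\tau)^{2n}(C\tau)^{R^2n}=\big(C^{R^2}d^{-2+8/R^2}\big)^n=o(1).$$
Together with (A.2), this gives a map with $|DF(x)v|\ge\tau|v|$ for all $x$ and $v$.

Set $A=(DF^{\mathsf T}DF)^{-1}DF^{\mathsf T}$. Then $A\cdot DF=I$ and $\|A\|\le1/\tau$. Differentiating the formula shows that $A$ is $C\ell^3\tau^{-4}$-Lipschitz. All of these bounds, and those in (A.2), are at most $d^{20/R^2}$ for large $d$. □
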